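# Fast Median Subspace Can Need a Tower of Exponentials to Find a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fast Median Subspace (FMS) algorithm of Lerman and Maunu fits a subspace to corrupted data by repeated weighted PCA. This work shows that its number of iterations is not bounded by any elementary function of the input size, even for a line and an energy with only one local minimizer. For every power $0<p<2$ we construct $n^{O(1)}$ points of nearly equal norm on which FMS converges to the underlying line, but first stays almost orthogonal to it for $2^{2^{\cdot^{\cdot^{2}}}}$ iterations, a tower of height $n$. After a change of two parameters, FMS converges instead to a saddle point orthogonal to that line. Both results hold for PCA initialization and, with probability tending to one, for random initialization. For $p=1$ all coordinates are rational with $O(\log n)$ bits.

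## 1 Introduction

Fitting a low-dimensional subspace is a basic step in data analysis, and principal component analysis (PCA) does it poorly in the presence of outliers. Robust subspace recovery (RSR) asks for a replacement. One of the most practical is the FMS algorithm of Lerman and Maunu [8]. It fits a $d$-subspace to $N$ points in $\mathbb R^D$ in $O(TNDd)$ operations, where $T$ is the number of iterations.

Their theory has two parts. For arbitrary data, the iterates accumulate at stationary points of a robust energy [8, Theorem 1]. For special spherical models, FMS nearly recovers the underlying subspace, with a polynomial bound on $T$ and a locally linear rate [8, Theorems 2–6]. They also report that $T$ is small in practice, and that they know of no saddle point that is a fixed point of FMS [8, §2.4, §3.1.2].

One may therefore hope that spurious local minima are the only obstacle to extending the second part to general data. We show that they are not.

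### 1.1 Previous Works

Later guarantees replace the spherical model by conditions under which the inliers dominate the outliers. Under such conditions, Maunu, Zhang and Lerman [11] describe the energy near the underlying subspace. Lerman, Li, Maunu and Zhang [7] prove global linear convergence of FMS with dynamic smoothing. Neumayer et al. [13] prove convergence of all iterates for a related method. On the side of hardness, Clarkson and Woodruff [1] show that minimizing the energy is NP-hard, and Hardt and Moitra [4] identify a barrier at the inlier fraction $d/D$ (see also [9]). We know of no published lower bound on the number of FMS iterations.

Exponential lower bounds are known for other descent methods, such as $k$-means [14] and softmax policy gradient, where the dependence on the horizon is doubly exponential [10]. The closest work is that of Du et al. [2]; see also [15]. Gradient descent avoids strict saddles almost surely [6], but they construct a function on which it takes exponential time to pass a chain of them.

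We borrow their central idea: while the iterates wait at one saddle, the coordinate needed to leave the next one shrinks. Our saddles are degenerate, so each waiting time is exponential in the preceding one. The exponential flatness of the passage near such a point is classical in the study of limit cycles [5], as is the use of symmetry to force connections between saddles [3]. The task here is to realize these mechanisms in the FMS map of a small data set.

### 1.2 This Work

We give two families of examples with $d=1$. In both, the underlying line is the only local minimizer of the energy.

1. In the first, FMS converges to this line, but $T$ is at least a tower of twos of height $N^{\Omega(1)}$. NP-hardness does not account for this, since even exhaustive search over a fine net of lines takes only exponential time.
2. In the second, FMS converges to a saddle point. This answers the question in [8, §3.1.2]. It also shows that "stationary point" in [8, Theorem 1] cannot be improved to "local minimizer", even for most initializations.

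### 1.3 Structure of The Paper

The algorithm is recalled in §2, where the data sets are also defined. The theorems are stated and discussed in §3 and proved in §4. Their limitations are listed in §5.

## 2 The FMS Algorithm and Two Data Sets

We fix notation in §2.1, recall FMS in §2.2, and give the construction in §2.3.

### 2.1 Notation

Fix $0<p<2$ and $0<\delta\le 1/4$, and let $\gamma=1-p/2$. Larger values of $\delta$ reduce to this case by rescaling the data. Constants in $O(\cdot)$ and $\asymp$ depend only on $p$ and $\delta$, and $n$ is a sufficiently large integer. We write $\mathrm{poly}$ for a quantity bounded by $n^{O(1)}$ uniformly in the parameters $m$ and $Z$ introduced below.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. A line is represented by a unit vector $v$, and the distance between two lines is their angle.

### 2.2 The Underlying Minimization Problem

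The energy of [8] is $F(v)=\sum_{x\in\mathcal X}h(\mathrm{dist}^2(x,v))$. Here $h$ is the concave function with $h'(q)=\frac p2/\max(q^\gamma,p\delta)$ and $h(q)=q^{p/2}$ for $q^\gamma\ge p\delta$. One step of FMS$_p$ replaces $v$ by the top eigenvector $v^+$ of

$$\Sigma(v)=\sum_{x\in\mathcal X}\frac{xx^T}{\max(\mathrm{dist}(x,v)^{2-p},\,p\delta)}.$$

As in the analysis of [8], eigenvectors are computed exactly. We denote the resulting lines by $L_0,L_1,\dots$. Concavity of $h$ gives, for all unit $v$ and $\tilde v$,

$$F(\tilde v)\le F(v)-\tfrac p2\big(\tilde v^T\Sigma(v)\tilde v-v^T\Sigma(v)v\big).\tag{1}$$

### 2.3 Construction of the Data

Let $D=n+2m$, with orthonormal basis $e_1,\dots,e_n,g_1,\dots,g_{2m}$. Write $v=(u,z)\in\mathbb R^n\times\mathbb R^{2m}$. The underlying line is $L^*=\mathrm{Sp}(e_n)$. Put

$$t=\Big(\frac{2n}{n^2+1}\Big)^2,\quad t_0=\Big(\frac{2n^2}{n^4+1}\Big)^2,\quad \omega(q)=(1-tq)^{-\gamma},\quad \omega_0(q)=(1-t_0q)^{-\gamma},$$

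$$\kappa=\omega(1)-1,\qquad \kappa_0=\omega_0(1)-1,\qquad \sigma=\tfrac16\big(2\kappa+4\omega'(1)\big).$$

Thus $t\asymp n^{-2}$ and $\kappa_0=O(t^2)$. Each of $\kappa$, $\omega'(1)$ and $\sigma$ equals $\gamma t+O(t^2)$.

A *cloud* with direction $y\in\mathbb R^n$, scale $r$ and strength $\nu$ consists of the $4m$ unit vectors

$$\pm\sqrt r\,y\pm\sqrt{1-r\|y\|^2}\;g_l ,$$

which share a total mass $\nu/r$ equally. The index $l$ runs over $1,\dots,m$ if $y$ is a basis vector, and over $m+1,\dots,2m$ otherwise.

The inliers are $\pm e_n$, with total mass $t^2$. The outliers are the following clouds.

| Direction | Scale | Strength |
|---|---|---|
| $e_j+e_{j+1}$ and $e_j-e_{j+1}$, $1\le j<n$ | $t$ | $B_j=a_j/6$ each |
| $e_j$, $1\le j\le n$ | $t$ | $A_j=E_j-2B_{j-1}-2B_j$ |
| $e_j$, $1\le j\le n$ | $t_0$ | $R_j=\Lambda_j-E_j-t^2\mathbf 1_{j=n}$ |

Here $a_j=n+j$, $B_0=B_n=0$, and $\Lambda_j=3n+\sigma b_j$ with $b_j=0$ for $j\ge2$. We set $E_n=a_n$ and define $E_j$ for $2\le j<n$ by

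$$\Lambda_j+\kappa E_j+\kappa_0(\Lambda_j-E_j)=\Lambda_{j+1}+\sigma a_j.\tag{2}$$

This equation will make the energy flat to second order at $e_j$ in the direction of $e_{j+1}$. The two data sets differ only in $b_1$ and $E_1$:

- For $\mathcal X^{\rm tow}$, let $b_1=1/2$ and define $E_1$ by (2).
- For $\mathcal X^{\rm sad}$, let $b_1=1$ and $E_1=a_1-2$.

Whenever (2) holds, $E_j=a_j-b_j+O(1/n)$. Hence all strengths are positive and of order $n$, and the total mass is $\mathrm{poly}$.

It remains to turn masses into points. Let $K=n^C$ for a sufficiently large integer $C=C(p,\delta)$, and let $m=4K^{100}$. Let $Z$ be a multiple of $(n^2+1)^4$ with $K^{100}\le Z\le n^{O(1)}$.

1. Include each of $\pm e_n$ exactly $2mZt^2$ times.
2. For a cloud of total mass $\mu$, include each of its vectors $\lceil Z\mu\rceil$ times, with length $(Z\mu/\lceil Z\mu\rceil)^{1/p}$.
3. For each vector of each cloud with direction $e_j+e_{j+1}$, multiply one copy by $(1+1/Z)^{1/p}$ and another by $(1-1/Z)^{1/p}$.

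Step 3 preserves the sum of the $p$th powers of the lengths and strictly increases the sum of their squares. Its only purpose is to tilt the PCA line. From now on, $F$, $\Sigma$ and the unweighted covariance are divided by $4mZ$.

## 3 Theoretical Limits of FMS

We first record that the two instances are well behaved. The main theorems follow in §3.1 and §3.2, and variants of the algorithm are treated in §3.3.

**Proposition 1.** *Both data sets have the following properties.*

*(a) They are symmetric about the origin and span $\mathbb R^D$. All norms lie in $[1-1/n,1+1/n]$, and $N,D\le n^{O(1)}$. For $p=1$, after a rotation, all coordinates are rational with $O(\log n)$ bits.*

*(b) $L^*$ contains more points than any other line, and at least a fraction $D^{-1/100}$ of all points.*

*(c) $L^*$ is the only local minimizer of $F$.*

*(d) The lines $e_1,\dots,e_{n-1}$ are saddle points of $F$ and fixed points of FMS$_p$.*

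Call $L_0$ a *standard start* if it is the PCA line, or if it is spanned by a unit vector $v=(u,z)$ with $\|v\|_\infty\le D^{-1/4}$ and all $u_j\neq0$. A uniformly random unit vector satisfies $\Pr(|v_j|>s)\le2e^{-Ds^2/2}$. It therefore gives a standard start with probability at least $1-2De^{-\sqrt D/2}$.

In both theorems the top eigenvalue is simple at every step, so no tie-breaking is involved.

### 3.1 Lower Bound on the Number of Iterations

**Theorem 1 (Tower Lower Bound).** *On $\mathcal X^{\rm tow}$, from every standard start, FMS$_p$ run without stopping converges to $L^*$, eventually at a linear rate. However,*

$$\mathrm{dist}(L_k,L^*)\ge\frac\pi2-\frac1n\qquad\text{for all }k\le\mathrm{tow}(n).$$

*If it is stopped once $\mathrm{dist}(L_k,L_{k-1})\le\tau$, where $\tau\ge1/\mathrm{tow}(n-1)$, then its output also has distance at least $\pi/2-1/n$ from $L^*$.*

For $p=1$ the input has $n^{O(1)}$ bits, so the delay is not hidden in the precision of the data. The theorem also shows that eventual linear convergence, of the kind proved in [8, Theorem 6], can begin after a non-elementary time on general data.

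### 3.2 Convergence to a Saddle Point

**Theorem 2 (An Attracting Saddle).** *On $\mathcal X^{\rm sad}$, from every standard start, FMS$_p$ run without stopping converges to the saddle point $\mathrm{Sp}(e_2)$, which is orthogonal to $L^*$.*

In particular, polynomially many random restarts all end at the same saddle, with probability tending to one.

### 3.3 Variants of the Algorithm

*Smaller $\delta$.* The proofs show that no weight is regularized in Theorem 2, or during the first $\mathrm{tow}(n)$ steps in Theorem 1. These iterates are unchanged if $\delta$ is lowered, even to zero.

*Spherizing.* For $p=1$ the masses have a common denominator $n^{O(1)}$, and we may take $Z$ to be a multiple of it. Normalizing the points to the sphere then just undoes step 3. Random starts behave as before, while the PCA line becomes the saddle $e_1$, where FMS stays forever.

*Larger $d$.* Add $d-1$ new basis vectors, and include each of them and its negative $100N$ times. Let $H$ be their span. These points carry the largest possible weight and give the top $d-1$ eigenvalues, so the iterates from PCA are $H\oplus L_k$. The lower bound on $T$ thus holds for every $d\ge2$, with more than 99% of the data on the limit subspace.

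## 4 Proof of Theorems

In §4.1 we control the coordinates $z$, and in §4.2 we compute the energy on $\{z=0\}$. In §4.3 we describe one step near the arcs joining $e_i$ to $e_{i+1}$. The results of §3 are deduced in §4.4–§4.6.

The bounds written $\mathrm{poly}$ do not depend on $m$ or $Z$. We may therefore take $K$ larger than any fixed product of them.

### 4.1 Symmetry, Positivity and the First Step

Let $U=\{v:\|z\|_\infty\le1/2\}$. For $v\in U$, every outlier has squared distance at least $1/2\ge p\delta$ from $v$, so its weight is not regularized. Its contributions to $F$ and $\Sigma$ are then proportional to the $p$th power of its length. Hence

$$\Sigma(v)=\sum_x\mu(x)\big(1-(x\cdot v)^2\big)^{-\gamma}xx^T+t^2\chi(u_n^2)\,e_ne_n^T,\qquad v\in U.\tag{3}$$

Here $x$ runs over the unit vectors of the clouds, $\mu(x)$ is its mass, and $\chi(q)=1/\max((1-q)^\gamma,p\delta)$. Consequently, on $U$ the energy and the FMS step respect all sign changes of the coordinates.

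Let $\Sigma_0$ be the right side of (3) at $v=0$. It is diagonal, with entries $\Lambda_1,\dots,\Lambda_n$ followed by entries at most $\mathrm{poly}/m$.

**Lemma 1.** *(a) For every unit $v$, every top eigenvector of $\Sigma(v)$ has $\|z^+\|\le1/2$. If $v\in U$, then $\|z^+\|\le\|z\|/2$.*

*(b) Call $v$ positive if $u>0$ and $z\ge0$ entrywise. If $v\in U$ is positive and the top eigenvalue of $\Sigma(v)$ is simple, then $v^+$ can be chosen positive.*

*Proof.* (a) Write $\Sigma(v)=\begin{pmatrix}M&\Gamma\\ \Gamma^T&Y\end{pmatrix}$, where $M$ is $n\times n$ and $Y$ is diagonal. Since $\mathrm{dist}(x,v)\le\|x\|$, we have $\Sigma(v)\succeq\Sigma_0$. So the top eigenvalue $\lambda$ is at least $3n$.

The points involving $g_l$ have total mass $\mathrm{poly}/m$, and all weights are at most $1/(p\delta)$. Thus $\|Y\|\le\mathrm{poly}/m$ and $\|\Gamma\|\le\mathrm{poly}/\sqrt m$. For $v\in U$, pair each point with its reflection in the coordinate $g_l$. Their weights differ by $O(|z_l|)$, so $\|\Gamma\|\le\mathrm{poly}\cdot\|z\|/m$. Both claims now follow from $(\lambda-Y)z^+=\Gamma^Tu^+$.

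(b) Expand the outlier weights in (3) in powers of $(x\cdot v)^2$. The coefficients are positive, and averaging over signs leaves only monomials that are even in every coordinate of $x$. So $\Sigma(v)$ is entrywise nonnegative, and the first-order term gives $M_{j,j+1}>0$.

By the Perron–Frobenius theorem we may take $v^+\ge0$, and $u^+\ne0$ by (a). The inequalities $\lambda u^+_{j\pm1}\ge M_{j\pm1,j}u_j^+$ then give $u^+>0$. ∎

**Lemma 2.** *For a standard start, up to sign changes of the coordinates, $L_0$ or $L_1$ is spanned by a positive unit vector within $K^{-21}$ of $e_1$.*

*Proof.* The top eigenvector of $\Sigma_0$ is $e_1$, with gap $\sigma b_1\asymp n^{-2}$.

The unweighted covariance differs from $\Sigma_0$ by $\mathrm{poly}/Z$ in norm. Its only nonzero off-diagonal entries are in positions $(j,j+1)$ and $(j+1,j)$ with $j<n$, and these are positive by step 3. The argument of Lemma 1(b) shows that the PCA vector is positive, and it lies within $\mathrm{poly}/Z$ of $e_1$.

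For any other standard start, we may assume that $v$ is positive. Each data point has at most three nonzero coordinates, so $\|\Sigma(v)-\Sigma_0\|\le\mathrm{poly}\cdot D^{-1/2}$. The top eigenvalue is therefore simple, and $v^+$ is positive and within $\mathrm{poly}\cdot D^{-1/2}$ of $e_1$. ∎

### 4.2 The Energy on $\{z=0\}$

Let $z=0$ and $s_j=u_j^2$, with $s_0=s_{n+1}=0$. Let $\Omega$ and $\Omega_0$ be the primitives of $\omega$ and $\omega_0$ that vanish at $0$. Then $-\frac2pF$ equals a constant plus

$$\Psi(s)=\sum_j\big[A_j\Omega(s_j)+R_j\Omega_0(s_j)\big]+\sum_{j<n}B_j\sum_\pm\Omega\big((u_j\pm u_{j+1})^2\big)+t^2\!\int_0^{s_n}\!\chi .$$

Write $\partial_j=\partial/\partial s_j$. Comparison with (3) gives $(Mu)_j=u_j\,\partial_j\Psi$.

The sum $\sum_\pm(u_j\pm u_{j+1})^{2r}$ is a polynomial in $s_j,s_{j+1}$ whose coefficients are nonnegative and add up to $4^r$. We may thus differentiate the series $\Omega(q)=q+\gamma tq^2/2+\cdots$ term by term. The gradient of $\Psi$ is Lipschitz, and its Hessian, which exists except at the kink of $\chi$, is tridiagonal with

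$$\partial_j^2\Psi=\sigma\big(E_j+O(1/n)\big),\qquad \partial_j\partial_{j+1}\Psi=\sigma\big(a_j+O(1/n)\big).\tag{4}$$

The same expansion in (3) shows that $M$ is tridiagonal with

$$\begin{aligned}M_{jj}&=3n+\sigma\Big(b_j+E_js_j+\tfrac13(a_{j-1}s_{j-1}+a_js_{j+1})+O(1/n)\Big),\\ M_{j,j+1}&=\sigma\Big(\tfrac23a_ju_ju_{j+1}+O(1/n)\Big).\end{aligned}\tag{5}$$

At the vertices we need exact values. Since

$$\sum_\pm\Omega\big((1\pm\epsilon)^2\big)=2\Omega(1)+\big(2\omega(1)+4\omega'(1)\big)\epsilon^2+O(\epsilon^4),$$

we have for $j<n$

$$\begin{aligned}\partial_{j+1}\Psi(e_j)&=M_{j+1,j+1}(e_j)+4B_j\omega'(1)=\Lambda_{j+1}+\sigma a_j,\\ \partial_j\Psi(e_{j+1})&=\Lambda_j+\sigma a_j,\\ \partial_j\Psi(e_j)&=M_{jj}(e_j)=\Lambda_j+\kappa E_j+\kappa_0(\Lambda_j-E_j).\end{aligned}\tag{6}$$

Let $\psi_i(q)$ be the value of $\Psi$ at $(s_i,s_{i+1})=(1-q,q)$, with all other $s_j=0$.

**Lemma 3.** *For $0\le q\le1$ we have $\psi_i'(q)\asymp tq$, with one exception: for $\mathcal X^{\rm sad}$, $\psi_1'(q)\asymp t(1-q)$.*

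*Proof.* By (6), equation (2) says that $\psi_i'(0)=0$. By (4),

$$\psi_i''=\sigma\big(E_i+E_{i+1}-2a_i+O(1/n)\big)=\sigma\big(1-b_i+O(1/n)\big)\asymp t.$$

In the exceptional case, $\psi_1''=-\sigma(1+O(1/n))$. Moreover, (2) and (6) give

$$\partial_1\Psi(e_2)=\partial_2\Psi(e_2)=\partial_3\Psi(e_2)=3n+\sigma a_2,\tag{7}$$

so $\psi_1'(1)=0$. ∎

### 4.3 One Step Near an Arc

For $1\le i<n$, define the *$i$th coordinates* $(\varphi,w)$ of a unit vector by

$$v=\sqrt{1-\rho^2}\,(\cos\varphi\,e_i+\sin\varphi\,e_{i+1})+w,\qquad w\perp e_i,e_{i+1},\quad\rho=\|w\|.$$

The *$i$th tube* is the set where $0\le\varphi\le\pi/2$ and $\rho\le1/K$. Choose the sign of $v^+$ so that $v^+\cdot v>0$, and denote its coordinates by $\Phi(\varphi,w)$ and $W(\varphi,w)$.

**Lemma 4.** *The following hold in the $i$th tube.*

*(a) The top eigenvalue of $\Sigma(v)$ has gap at least $1/K$, and $(\Phi,W)$ is Lipschitz with constant $\mathrm{poly}$. Its derivatives up to order three are bounded by $\mathrm{poly}$ throughout the tube if $i\le n-2$, and within a constant distance of both ends if $i=n-1$.*

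*(b) $\Phi$ is even in $w$ and $W$ is odd in $w$. Also, $\Phi(0,w)=0$ and $\Phi(\pi/2,w)=\pi/2$.*

*(c) $\Phi(\varphi,0)-\varphi\asymp \sin(2\varphi)\,\psi_i'(\sin^2\varphi)/(nt)$.*

*(d) The matrix $D_wW(\varphi,0)$ is diagonal. Its entries for the $g_l$ have modulus at most $1/2$. Its entry for $e_j$ vanishes unless $j$ is adjacent to some $l\in\{i,i+1\}$, in which case it is*

$$G_j=\frac{4B_{\min(j,l)}\,\omega'(u_l^2)\,u_lu_l^+}{\lambda-M_{jj}},\tag{8}$$

*where $\lambda$ is the top eigenvalue.*

*Proof.* First let $w=0$. By symmetry, $\Sigma(v)$ is diagonal apart from its $2\times2$ block on $e_i,e_{i+1}$. By (5), this block is

$$\big(3n+\tfrac13\sigma a_i\big)I+\tfrac23\sigma a_i\,vv^T+O(\sigma).$$

The other diagonal entries are at most $3n+\frac13\sigma a_i+O(\sigma)$. So the top eigenvector lies in this plane, at angle $O(1/n)$ from $v$. Both the gap of $\Sigma(v)$ and the gap $\Delta$ of the block are of order $nt$.

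The outlier part of (3) has derivatives up to order three bounded by $\mathrm{poly}$, since the total mass is $\mathrm{poly}$. The function $\chi$ is Lipschitz, and smooth except at one point of $[1/2,1)$ that depends only on $p$ and $\delta$. The gap therefore persists in the tube. Differentiating the contour integral for the top eigenprojector gives (a), with bounds independent of $D$. Part (b) follows from the sign symmetries.

For (c), let $v_\alpha=\cos\alpha\,e_i+\sin\alpha\,e_{i+1}$. Then $v_\alpha^T\Sigma(v_\varphi)v_\alpha$ is a constant plus $\frac\Delta2\cos(2\alpha-2\Phi)$. Differentiating at $\alpha=\varphi$ and using $(Mu)_j=u_j\partial_j\Psi$ gives

$$\Delta\sin(2\Phi-2\varphi)=\sin(2\varphi)\,\psi_i'(\sin^2\varphi).$$

Since $\Phi-\varphi=O(1/n)$, this proves (c).

Finally, $D_wW(\varphi,0)$ commutes with all sign changes of $w$, so it is diagonal. Lemma 1(a) bounds its entries for the $g_l$. For $e_j$, differentiate row $j$ of $\Sigma(v)v^+=\lambda v^+$ with respect to $u_j$ at $w=0$. The matrix $M$ is tridiagonal, and for adjacent $j,l$ and $z=0$,

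$$M_{jl}=B_{\min(j,l)}\big[\omega((u_l+u_j)^2)-\omega((u_l-u_j)^2)\big].$$

This gives (8). ∎

### 4.4 Proof of Proposition 1

(a) Only rationality needs an argument. The square roots of $t$, $1-t$, $t_0$ and $1-t_0$ are rational. For $p=1$, so are $\kappa$, $\kappa_0$, $\sigma$ and all masses and lengths, each with $O(\log n)$ bits.

The integer $(n^2+1)^2(1-2t)$ is a sum of four squares. The multiplication matrix of the corresponding quaternion gives four orthogonal rational vectors in $\mathbb R^4$ of length $\sqrt{1-2t}$. As $4$ divides $m$, a rotation of $\mathrm{Sp}(g_{m+1},\dots,g_{2m})$ makes the remaining coordinates rational.

(b) The line $L^*$ contains $4mZt^2$ points. Any other line contains at most $\mathrm{poly}\cdot Z$ points, and $N\le\mathrm{poly}\cdot mZ$. The inlier fraction is thus at least $1/K\ge D^{-1/100}$.

(c) Let $v$ be a local minimizer. By (1), it locally maximizes the Rayleigh quotient of $\Sigma(v)$, so it is a top eigenvector. Lemma 1(a) gives first $v\in U$ and then $z=0$. Hence $s$ locally maximizes $\Psi$ on the simplex.

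We now shift mass between two coordinates, as Motzkin and Straus do [12]. If $s_j,s_l>0$ and $|j-l|\ge2$, then by (4) $\Psi$ is strictly convex in the direction $e_j-e_l$, a contradiction. So $s$ is supported on some pair $\{i,i+1\}$. Every $\psi_i$ is strictly increasing by Lemma 3, which leaves only $s=e_n$. A minimizer exists by compactness.

(d) Let $i<n$. By Lemma 4(b), $e_i$ is a fixed point, and by symmetry it is stationary. By Lemma 3, $F$ decreases from $e_i$ toward $e_{i+1}$. It increases toward any $e_j$ with $|j-i|\ge2$, since $\partial_j\Psi(e_i)=\Lambda_j<\partial_i\Psi(e_i)$. ∎

### 4.5 Proof of Theorem 1

We first derive one-step estimates. At the vertex $e_i$, formula (8) gives $G_{i+2}=0$. Together with (5), it also gives

$$0\le G_{i-1}=\frac{\frac23a_{i-1}+O(1/n)}{\frac23a_{i-1}+1-b_{i-1}+O(1/n)}\le1-\frac1{4n}.$$

Here indices outside $\{1,\dots,n\}$ are omitted. Hence $\|D_wW(0,0)\|\le1-1/(4n)$. The same computation at $e_n$ bounds the whole derivative of the FMS step there. So within distance $1/K$ of $L^*$, each step multiplies the distance to $L^*$ by at most $1-1/K$.

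By Lemmas 3 and 4(c), $\Phi(\varphi,0)-\varphi\asymp\sin^3\varphi\cos\varphi/n$. We also have

$$|\Phi(\varphi,w)-\Phi(\varphi,0)|\le\mathrm{poly}\cdot\varphi\rho.$$

For small $\varphi$, this follows from $\Phi(0,w)=0$ and the bound on second derivatives. For other $\varphi$, it follows from the Lipschitz bound. Therefore, throughout each tube,

$$\rho^+\le K\rho,\qquad \varphi^+\ge\varphi+K^{-1}\sin^3\varphi\cos\varphi-K\varphi\rho.\tag{9}$$

If in addition $\varphi\le1/K$, then

$$\rho^+\le(1-1/K)\rho,\qquad\varphi^+\le\varphi\,(1+K\varphi^2+K\rho).\tag{10}$$

Put $\eta=K^{-3}$. The next proposition describes the passage from one saddle to the next.

**Proposition 2.** *Let $0<\varepsilon\le K^{-20}$. Suppose that an iterate is positive and that its $i$th coordinates satisfy $\varphi\le\varepsilon$ and $\rho\le\eta$. Then $\varphi\le\eta$ for the next $1/\varepsilon$ steps. After finitely many steps, during which $\rho\le\eta$, FMS reaches a positive iterate with*

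$$\varphi>\pi/2-\eta/2,\qquad\rho\le e^{-1/\varepsilon}.$$

*Proof.* Positivity persists by Lemma 1(b). Count the steps from the given iterate by $k$.

*Waiting.* As long as $\varphi\le\eta$, (10) gives $\rho_k\le\eta(1-1/K)^k$. Hence $\sum_kK\rho_k\le1/K\le0.1$. By (9), $\varphi_k\ge0.9\varphi_0>0$. Each step then increases $\varphi$ by at least a fixed positive amount, minus a summable error. So there is a first time $k_1$ with $\varphi_{k_1}>\eta$.

As long as $\varphi\le2\varepsilon$, (10) gives $\varphi_k\le\varepsilon\exp(4K\varepsilon^2k+0.1)$. Since $e^{0.6}<2$, induction shows that $\varphi_k\le2\varepsilon$ for all $k\le1/(8K\varepsilon^2)$. Thus

$$k_1>\frac1{8K\varepsilon^2}\ge\frac1\varepsilon,\qquad \rho_{k_1}\le e^{-k_1/K}\le e^{-K^{17}/\varepsilon}.$$

*Crossing.* For $\eta\le\varphi\le\pi/2-\eta/2$ we have $\sin^3\varphi\cos\varphi\ge\eta^3/6$. If also $\rho\le K^{-13}$, then (9) gives $\varphi^+\ge\varphi+K^{-11}$. During the $2K^{11}$ steps after $k_1$, (9) gives

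$$\rho\le K^{2K^{11}}e^{-K^{17}/\varepsilon}\le e^{-1/\varepsilon}\le K^{-13}.$$

So $\varphi$ exceeds $\pi/2-\eta/2$ within these steps. ∎

If $i\le n-2$, the last iterate in Proposition 2 has $(i+1)$th coordinates

$$\varphi\le2e^{-1/\varepsilon}\le2^{-1/\varepsilon},\qquad\rho\le\eta/2+e^{-1/\varepsilon}\le\eta.$$

Starting from Lemma 2, we may thus apply the proposition for $i=1,\dots,n-1$, with

$$\varepsilon_1=K^{-20},\qquad\varepsilon_{i+1}=2^{-1/\varepsilon_i}.$$

The last application ends within $1/K$ of $L^*$, and linear convergence follows.

During the first $n-2$ applications, $u_n\le\rho\le\eta$. During the first $1/\varepsilon_{n-1}$ steps of the last one, $u_n\le\varphi\le\eta$. The start also has $|u_n|\le\eta$. Since $1/\varepsilon_1\ge\mathrm{tow}(2)$, we have $1/\varepsilon_{n-1}\ge\mathrm{tow}(n)$. This proves the lower bound.

It remains to treat the stopping rule. Every step has eigenvalue gap at least $1/K$, so (1) gives

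$$F(L_{k-1})-F(L_k)\ge\frac p{2K}\sin^2\mathrm{dist}(L_k,L_{k-1}).$$

Since $0\le F\le K$, the rule is met within $O(1+K^2/\tau^2)$ steps. For $\tau\ge1/\mathrm{tow}(n-1)$, this is fewer than $\mathrm{tow}(n)$. ∎

### 4.6 Proof of Theorem 2

We work in the first tube and write $c=\cos\varphi$. The aim is to show that $\rho$ shrinks faster than $c$, so that the escape toward $e_3$ never begins.

First let $w=0$, and put $\beta=4B_2\omega'(1)\asymp nt$. By (6) and (7),

$$M_{22}(e_2)-M_{33}(e_2)=\beta.$$

Along the arc, $M_{33}=\Lambda_3+2B_2(\omega(s_2)-1)\le M_{33}(e_2)$. By (4) and (7), both $\partial_1\Psi$ and $\partial_2\Psi$ equal $M_{22}(e_2)+O(tc^2)$ there. Hence

$$\lambda\ge u^TMu=s_1\partial_1\Psi+s_2\partial_2\Psi\ge M_{22}(e_2)-O(tc^2).$$

Since $\omega'$ is increasing and $u_2^+\le1$, formula (8) yields

$$0\le G_3\le\frac{\beta\sin\varphi}{\beta-O(tc^2)}\le\frac{1-c^2/2}{1-O(c^2/n)}\le1-\frac{c^2}4.$$

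Thus $\|D_wW(\varphi,0)\|\le1-c^2/4$.

Now allow $w\neq0$. The map $W$ is odd in $w$. The difference $\Phi(\varphi,w)-\Phi(\varphi,0)$ is even in $w$ and vanishes at both ends of the arc. The bounds on third derivatives therefore give

$$\rho^+\le(1-c^2/4+K\rho^2)\rho,\qquad|\varphi^+-\Phi(\varphi,0)|\le K\rho^2c\sin\varphi.$$

By Lemmas 3 and 4(c), $\Phi(\varphi,0)-\varphi\asymp c^3\sin\varphi/n$.

Suppose that $\rho\le c/K^2$. Then $K\rho^2\le c^2/K^3$, and we obtain

$$\rho^+\le(1-c^2/5)\rho,\qquad\varphi^+-\varphi\asymp\frac{c^3\sin\varphi}{n},\qquad c^+\ge(1-c^2/5)\,c.$$

So the condition $\rho\le c/K^2$ is preserved. By Lemma 2, it holds at $L_0$ or $L_1$, with $\varphi>0$. The angles $\varphi_k$ then increase, and their limit satisfies $\cos^3\varphi\sin\varphi=0$. Hence $\varphi_k\to\pi/2$ and $\rho_k\to0$. The limit is $\mathrm{Sp}(e_2)$, which is a saddle point by Proposition 1(d). ∎

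## 5 Conclusions

A unique local minimizer, data of nearly equal norm, and an inverse-polynomial eigenvalue gap at every step do not ensure that FMS finds the minimizer. When it does find it, they do not ensure an elementary running time. Guarantees such as those of [7, 8] therefore need assumptions beyond the absence of spurious minima.

The examples are worst-case statements in exact arithmetic. They rely on the identity (2) and on sign symmetries, and we do not claim that they survive noise in the data. For $d=1$ their inlier fraction tends to zero, although it is far above $d/D$. We have not optimized the height of the tower. Whether random perturbation of the data or the iterates restores a polynomial bound is not addressed here. Nor is the conjecture of [8, §3.1.1] that the iterates have a single limit for full-rank data.
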